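# Divergence results for the Halpern–Bregman method for common solutions of variational inequality problems in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a nonseparable reflexive Banach space in which the convergence theorem for Halpern's iteration with products of Bregman resolvents fails for every strongly coercive Legendre function that is bounded on bounded sets. For each such function there are two smooth convex functions with a common minimizer, an anchor, and parameters satisfying the usual conditions, for which the iterates do not converge even weakly. In a separable reflexive space a suitable Legendre function always exists. For convex minimization, with a Legendre function that is Fréchet differentiable together with its conjugate, we obtain exact convergence criteria in two settings: finite families on Lebesgue–Bochner $L^2$-spaces with the squared norm, and countable families. In both settings the geometry can be chosen to guarantee convergence precisely when the unit ball of the underlying reflexive space is a uniform Eberlein compactum.

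**MSC:** 47H05; 47J25; 46B20; 46B26

**Keywords:** Bregman distance; Halpern iteration; monotone mappings; variational inequality problems; weak uniform rotundity

## 1 Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$. We call a convex function $f:E\to\mathbb R$ *admissible* if it is Legendre, strongly coercive and bounded on bounded sets. We call it *regular* if, in addition, $f$ and its conjugate $f^*$ are Fréchet differentiable. A norm is regular if $\frac12\|\cdot\|^2$ is. For $x\in E$ we always write $x^*:=\nabla f(x)$. The *Bregman distance* is
$$D_f(z,x):=f(z)-f(x)-\langle x^*,z-x\rangle ,$$
and $P_C^fx$ denotes the minimizer of $D_f(\cdot,x)$ on a nonempty, closed and convex set $C$.

For a continuous monotone mapping $A:C\to E^*$, put
$$VI(C,A):=\{z\in C:\langle Az,y-z\rangle\ge0\ \ \forall y\in C\}.$$
The *resolvent* $T_rx$, $r>0$, is the unique $z\in C$ such that
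$$\langle rAz+z^*-x^*,y-z\rangle\ge0\quad\text{for all }y\in C. \tag{1.1}$$
Given such mappings $A_1,\dots,A_N$, with resolvents $T_{i,r}$, one seeks a point of $\mathcal F:=\bigcap_iVI(C,A_i)$.

Hybrid methods achieve strong convergence by projecting, at each step, onto an intersection of auxiliary sets; see Reich and Sabach [2] and Combettes and Nguyen [3]. Kimura and Takahashi [4] proved convergence of a method of this kind in strictly convex reflexive spaces with the Kadec–Klee property and a Fréchet differentiable norm. Every reflexive space has such an equivalent norm.

Halpern's anchoring avoids the auxiliary sets. It was combined with Bregman distances in [5, 6]. For the common solution problem, Shahzad, Zegeye and Alotaibi [1] proposed the scheme
$$\begin{cases}x_0=u\in C,\\ w_n=T_{N,r_n}\circ\cdots\circ T_{1,r_n}x_n,\\ x_{n+1}=P_C^f\nabla f^*\big(\alpha_nu^*+(1-\alpha_n)w_n^*\big),\end{cases} \tag{1.2}$$
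where
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \inf_n r_n>0. \tag{1.3}$$
They proved that $x_n\to P^f_{\mathcal F}u$ if $\mathcal F\neq\emptyset$ and $f$ is admissible, uniformly Fréchet differentiable on bounded sets and totally convex on bounded sets.

**Remark 1.1** That theorem is stated for reflexive spaces, but a function satisfying its hypotheses exists only if $E$ is superreflexive [7]. This leaves a basic question. Can $f$ be chosen in every reflexive space so that the conclusion holds? That is, does (1.2) have the same scope as the hybrid methods it was designed to replace?

We answer this question in the negative. Theorem 3.1 gives a condition on $f$ under which (1.2) has a divergent orbit with $N=2$, for suitable parameters satisfying (1.3). Theorem 3.2 exhibits a reflexive space on which every admissible function satisfies that condition. The space is necessarily nonseparable (Theorem 3.4), although every infinite-dimensional reflexive space carries some regular function with a divergent orbit (Corollary 3.3). In Section 4 we obtain necessary and sufficient conditions for convex minimization, for regular $L^2$-norms and for countable families with regular $f$.

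The slow rotation in Lemma 2.4 is in the spirit of the examples of Güler [8] and Hundal [9] for iterations without an anchor. Here the anchor must be overcome as well. The set system in Theorem 3.2 is a variant of Reznichenko's families of trees (see [10]). Reflexive spaces without weakly uniformly rotund norms go back to Kutzarova and Troyanski [11].

## 2 Preliminaries

If $f$ is admissible, then so is $f^*$. The mappings $\nabla f$ and $\nabla f^*$ are mutually inverse, strictly monotone, bounded on bounded sets and norm-to-weak continuous [12, 13]. We use the standard identities
$$D_f(z,x)=f(z)+f^*(x^*)-\langle x^*,z\rangle, \tag{2.1}$$
$$D_f(p,x)-D_f(p,z)=D_f(z,x)+\langle x^*-z^*,z-p\rangle. \tag{2.2}$$
By (2.1), the sublevel sets of $D_f(p,\cdot)$ are bounded. If $z=T_rx$ and $p\in VI(C,A)$, both terms on the right of (2.2) are nonnegative. If $y^*=\alpha u^*+(1-\alpha)w^*$ with $0\le\alpha\le1$, the convexity of $f^*$ gives
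$$D_f(p,y)\le(1-\alpha)D_f(p,w)+\alpha\min\{D_f(p,u),\ \langle u^*-p^*,y-p\rangle\}. \tag{2.3}$$

The function $f^*$ is Fréchet differentiable if and only if $f$ is totally convex at every point, and the same holds with $f$ and $f^*$ interchanged [14]. Hence, for regular $f$, $D_f(p,x_n)\to0$ implies $x_n^*\to p^*$ and $x_n\to p$.

To *normalize $f$ at $p$* is to replace it by $D_f(\cdot+p,p)$. This only translates the scheme (1.2). For normalized $f$ we have $f\ge0$, $f(0)=0$ and $\nabla f(0)=0$, and we write
$$V(x):=D_f(0,x)=f^*(x^*)=\langle x^*,x\rangle-f(x).$$
The function $V$ is continuous and increases strictly from $0$ to $\infty$ on every ray from the origin.

We say that $f$ has *property* (W) if, for bounded sequences,
$$D_f(z_n,y_n)\to0\quad\Longrightarrow\quad z_n-y_n\rightharpoonup0 .$$
A norm is *weakly uniformly rotund* (WUR) if $z_n-y_n\rightharpoonup0$ whenever $\|y_n\|=\|z_n\|=1$ and $\|y_n+z_n\|\to2$. For a smooth WUR norm, $f=\frac12\|\cdot\|^2$ has (W), since $f(y)+f(z)-2f(\frac{y+z}2)\le D_f(z,y)$.

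**Lemma 2.1** [15] *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n$, with $\{\alpha_n\}$ as in (1.3). Suppose that $\limsup_k b_{n_k}\le0$ for every subsequence such that $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

**Lemma 2.2** *The following statements hold.*

1. [13] *A nonempty weakly compact convex subset of $E$ has slices of arbitrarily small diameter.*
2. [16] *If $K$ is a weakly compact subset of a Banach space $Z$, there are a reflexive space $Y$ and a bounded operator $S:Y\to Z$ with $K\subset S(B_Y)$.*
3. [17, 18] *$E$ has an equivalent WUR norm if and only if $B_E$, with the weak topology, is uniform Eberlein, that is, homeomorphic to a weakly compact subset of a Hilbert space.*
4. *$E$ has an equivalent regular norm. If $E$ has an equivalent WUR norm, the regular norm can be taken WUR. If $E$ is separable, it can be taken WUR together with its dual.*

Statement 4 is Asplund averaging in the form given in [19], which we recall. By Troyanski's theorem, $E$ and $E^*$ have locally uniformly rotund (LUR) norms, and in the separable case both have WUR norms [18]. Adding squares of norms combines these properties. Take $\|\cdot\|_1$ on $E$ and $\|\cdot\|_{2*}$ on $E^*$ with the available properties, and put
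$$|b|_{n*}^2=\|b\|_{1*}^2+n^{-1}\|b\|_{2*}^2,\qquad \|x\|^2=\sum_{n\ge1}2^{-n}|x|_n^2 .$$
This norm inherits the rotundity of $\|\cdot\|_1$, because $|\cdot|_n\to\|\cdot\|_1$ uniformly on bounded sets. It also inherits the Fréchet, respectively uniform Gâteaux, differentiability of the norms $|\cdot|_n$. Šmulyan's duality gives the assertion.

The next lemma turns suitable sequences into orbits of resolvents.

**Lemma 2.3** *For $i=1,2$, let $\{z_n^i\}_{n\ge0}\subset E$ and $\{\Delta_n^i\}_{n\ge0}\subset E^*$. Suppose that whenever $\Delta_n^i\neq0$ there is a half-space*
$$\Omega_n^i=\{z:\langle\Delta_n^i,z\rangle<\theta_n^i\},\qquad 0<\theta_n^i<\langle\Delta_n^i,z_n^i\rangle, \tag{2.4}$$
*which contains $z_m^i$ for all $m>n$ and for all $m$ with $\Delta_m^i=0$. Then there are numbers $r_n\ge1$ and convex functions $\varphi_1,\varphi_2$, minimized at $0$, whose gradients $A_i$ satisfy*
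$$r_nA_iz_n^i=\Delta_n^i\quad(n\ge0),\qquad \langle A_ix-A_iy,x-y\rangle\ge\|A_ix-A_iy\|^2\quad(x,y\in E).$$

*Proof* We suppress $i$ and put $I=\{n:\Delta_n\ne0\}$. For $n\in I$ let
$$s_n=\langle\Delta_n,z_n\rangle-\theta_n,\qquad c_n=\frac{s_n}{2r_n},\qquad \ell_n(x)=\frac{\langle\Delta_n,x\rangle-\theta_n}{r_n}.$$
Choose $r_n\ge1$ recursively, so large that, for both values of $i$ and $n\in I$,
$$r_n\ge2^{n+2}\big(\|\Delta_n\|+\theta_n+s_n+\|\Delta_n\|^2/s_n\big),\qquad \ell_n(z_m)\le c_m\quad(m\in I,\ m<n).$$
Define the convex function
$$\varphi(x)=\max\Big\{\sum_{n\in I}\big(\lambda_n\ell_n(x)-\tfrac12c_n\lambda_n^2\big):\lambda_n\ge0,\ \sum_{n\in I}\lambda_n\le1\Big\}.$$
By compactness in the product topology and strict concavity, there is a unique maximizer $\lambda(x)$. The functional $Ax:=\sum\lambda_n(x)\Delta_n/r_n$ is a subgradient of $\varphi$ at $x$. Adding the optimality conditions at $x$ and $y$, we get
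$$\langle Ax-Ay,x-y\rangle\ge\sum c_n\big(\lambda_n(x)-\lambda_n(y)\big)^2\ge\|Ax-Ay\|^2 .$$
The last step uses the Cauchy–Schwarz inequality and $\sum\|\Delta_n\|^2/(r_n^2c_n)\le1$. Thus $A$ is continuous, and $A=\nabla\varphi$.

At $0$, and at $z_m$ with $m\notin I$, all $\ell_n$ are negative, so $A$ vanishes there. Now let $x=z_m$ with $m\in I$. At the $m$th unit vector, the $m$th partial derivative of the maximized expression is $c_m>0$, and the others are $\ell_n(z_m)\le c_m$. That vector is therefore the maximizer, and $Az_m=\Delta_m/r_m$. □

**Lemma 2.4** *Let $f$ be admissible and normalized. Let $x\in E$, and let $d,y$ be linearly independent vectors with*
$$\langle x^*,d\rangle-f(d)>V(y),\qquad \langle x^*,y\rangle<\langle y^*,y\rangle .$$
*Then there are points $z_1,\dots,z_m$ in the convex cone generated by $d$ and $y$, with $V(z_i)\le V(y)$ and with $z_m$ as close to $y$ as we wish, such that the functionals $\Delta_i=z_{i-1}^*-z_i^*$, where $z_0=x$, satisfy*
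$$\langle\Delta_i,z_i\rangle>0,\qquad \langle\Delta_i,y\rangle<0,\qquad \langle\Delta_i,z_l\rangle<0\quad(l>i). \tag{2.5}$$

*Proof* For a large integer $k$, put $e_i=(1-\frac ik)d+\frac iky$. Take $v_0=\mu_0d$ with $\mu_0>0$ and $V(v_0)=V(y)$. For $1\le i<k$, let $v_i=\mu_ie_i$ be the Bregman projection of $v_{i-1}$ onto the ray $\mathbb R_+e_i$. Then $\langle v_{i-1}^*-v_i^*,v_i\rangle=0$, so (2.2) gives
$$0\le V(v_{i-1})-V(v_i)=D_f(v_i,v_{i-1})\le D_f(\mu_{i-1}e_i,\mu_{i-1}e_{i-1}).$$
In particular, the $\mu_i$ are bounded independently of $k$. Since $f$ is $C^1$ on the span of $d$ and $y$, the last term is $o(1/k)$ uniformly in $i$. Hence $V(v_i)=V(y)-o(1)$. It follows that all $\mu_i$ are positive for large $k$, and that $v_{k-1}\to y$.

The functional $v_{i-1}^*-v_i^*$ vanishes at $e_i$ and, by strict monotonicity, is positive at $e_{i-1}$. It is therefore negative at $e_l$ for $i<l\le k$. Now multiply $v_{k-1},v_{k-2},\dots,v_1$, in this order, by factors slightly less than $1$. Each factor is taken so close to $1$ that the strict inequalities already obtained persist. Keeping the notation, we now also have $\langle v_{i-1}^*-v_i^*,e_i\rangle>0$.

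The first hypothesis implies $\langle x^*-v_0^*,v_0\rangle>0$, because $\langle v_0^*,d\rangle-f(d)\le V(y)$. The second implies $\langle x^*-v_{k-1}^*,v_{k-1}\rangle<0$ when $v_{k-1}$ is close to $y$. Let $i$ be the last index with $\langle x^*-v_i^*,v_i\rangle>0$. Then $i<k-1$ and
$$\langle x^*-v_i^*,v_{i+1}\rangle=\langle x^*-v_{i+1}^*,v_{i+1}\rangle-\langle v_i^*-v_{i+1}^*,v_{i+1}\rangle<0 .$$
So $x^*-v_i^*$ is positive at $e_i$ and negative at every later $e_l$. The points $v_i,\dots,v_{k-1}$ have the required properties. □

## 3 Main results

We say that $f$ *has a divergent orbit* if there exist

- two convex functions on $E$ with a common minimizer and with $1$-inverse strongly monotone gradients $A_1,A_2$,
- an anchor $u\in E$ and parameters satisfying (1.3),

such that the sequence (1.2), with $C=E$ and $N=2$, does not converge weakly.

**Theorem 3.1** *Let $f$ be admissible. Suppose that there are sequences $a_k\rightharpoonup a$ and $h_j\rightharpoonup0$ in $E^*$ such that*
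$$\liminf_kf^*(a_k)>f^*(a),\qquad \liminf_k\big[f^*(a_k+\tau h_j)-f^*(a_k)\big]\ge\tau\quad(j\ge1,\ \tau>0). \tag{3.1}$$
*Then $f$ has a divergent orbit.*

*Proof* We first find pairs of points between which the iteration can circulate for as long as we wish, in spite of the anchor. We then lead the orbit from one pair to the next.

*Step 1. The pairs.* We claim that there are $H\in E^*$, $c>0$, positive numbers $t_j\to0$, and sequences $y_j\rightharpoonup p$, $\tilde y_j\rightharpoonup q$ in $E$ and $\eta_j\rightharpoonup0$ in $E^*$, such that
$$\tilde y_j^*-y_j^*=t_j(H+\eta_j),\qquad \langle H+\eta_j,y_j-p\rangle=0,\qquad \limsup_j\langle\eta_j,\tilde y_j\rangle<0, \tag{3.2}$$
$$D_f(p,y_j)>c,\qquad D_f(p,y_j)\to c. \tag{3.3}$$

We may assume that $f^*(a_k)\to f^*(a)+2c_0$ with $c_0>0$. Let $L\ge1$ bound $\|h_j\|$, $\|a_k-a\|$ and $\|\nabla f^*(a_k+b)\|$ for $\|b\|\le1$. Put $B=2L+L^3/c_0$ and $\delta=c_0/(8L^3)$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and define
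$$G(b)=\lim_{k,\mathcal U}\big[f^*(a_k+b)-f^*(a_k)\big],\qquad Q=\partial G(0)\subset E .$$
The function $G$ is convex and continuous, so $Q$ is nonempty, convex and weakly compact. By Lemma 2.2(1) and scaling, there is $H\in E^*$ for which
$$Q_0=\{z\in Q:\langle H,z\rangle\ge\max\nolimits_QH-2LB\}$$
has diameter at most $\delta$. Discarding finitely many $j$, we have $h_j<2\delta L$ on $Q_0$.

For each $j$ there is $t_j\in(0,1/j)$ with $t_j(\|H\|+B)\le1$ such that, for $\mathcal U$-almost all $k$,
$$\big\langle h_j,\nabla f^*(a_k+t_j(H+b))\big\rangle<2\delta L\quad\text{whenever }\|b\|\le B. \tag{3.4}$$
Suppose not. Then for each small $t>0$ and $\mathcal U$-almost all $k$ there is $b_k$, $\|b_k\|\le B$, such that $v_k=\nabla f^*(a_k+t(H+b_k))$ satisfies $\langle h_j,v_k\rangle\ge2\delta L$. Let $q_t$ be the weak $\mathcal U$-limit of $v_k$. The subgradient inequality at $v_k^*$, together with $f^*(v_k^*)\ge f^*(a_k+tH)-tLB$, yields
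$$G(b)\ge G(tH)+\langle b-tH,q_t\rangle-2tLB\qquad(b\in E^*).$$
Taking $b=0$ gives $\langle H,q_t\rangle\ge\max_QH-2LB$. Letting $t\to0$ shows that every weak cluster point of $q_t$ lies in $Q$, and hence in $Q_0$. This contradicts $\langle h_j,q_t\rangle\ge2\delta L$.

Put $y_{j,k}=\nabla f^*(a_k+t_j^2h_j)$, and let $p_j$ be its weak $\mathcal U$-limit in $k$. Passing to a subsequence, we have $p_j\rightharpoonup p$. Set
$$c=f(p)+f^*(a)-\langle a,p\rangle+2c_0>0 .$$
By (2.1), (3.1) and convexity,
$$\liminf_kD_f(p,y_{j,k})\ge c+t_j^2(1-\langle h_j,p\rangle),\qquad \liminf_k\langle h_j,y_{j,k}\rangle\ge1 .$$
The weak topology is metrizable on bounded subsets of the closed span of the $y_{j,k}$. For large $j$ we can thus choose $k_j\ge j$ satisfying (3.4) so that $y_j:=y_{j,k_j}$ has the properties
$$y_j\rightharpoonup p,\qquad D_f(p,y_j)>c,\qquad \langle h_j,y_j\rangle\ge\tfrac12 .$$
Since $y_j^*-a_{k_j}\to0$, (3.3) follows.

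Let $\rho_j=a_{k_j}-a$. For any sequence with $v_j^*-a_{k_j}\to0$, we have
$$\langle\rho_j,v_j\rangle\ge f^*(v_j^*)-f^*(a)+o(1)=2c_0+o(1). \tag{3.5}$$
Consequently, for large $j$,
$$\kappa_j:=\frac{\langle H+h_j,y_j-p\rangle}{\langle\rho_j,y_j-p\rangle}=\frac{\langle h_j,y_j\rangle+o(1)}{\langle\rho_j,y_j\rangle+o(1)}\in\Big[\frac1{3L^2},\frac{L^2}{c_0}\Big].$$
Put $\eta_j=h_j-\kappa_j\rho_j$ and define $\tilde y_j$ by the first equality in (3.2). The second equality holds by the choice of $\kappa_j$. As $\|\eta_j+t_jh_j\|\le B$, (3.4) and (3.5) give
$$\limsup_j\langle\eta_j,\tilde y_j\rangle\le2\delta L-\frac{2c_0}{3L^2}<0 .$$
Passing to a further subsequence proves the claim.

*Step 2. The anchor.* Normalize $f$ at $p$ and keep the notation. Now $p=0$, and $y_j^*$ converges weakly to some $\xi$. By (3.2), $\langle\eta_j,y_j\rangle\to0$. Choose $\varepsilon>0$ such that $\langle\eta_j,\tilde y_j\rangle<-2\varepsilon$ for large $j$, and such that $V(x)>c$ implies $\|x\|>\varepsilon$. Monotonicity gives $\langle H+\eta_j,\tilde y_j\rangle\ge0$, so $H\ne0$.

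Let $R\ge\varepsilon$ bound the norm on $\{V\le c+1\}$, and put $\Lambda=4R/\varepsilon$. Define
$$u^*=\xi+KH,\qquad \zeta_j=-\eta_j-K^{-1}(y_j^*-\xi),$$
where $K>1$ is so large that $V(u)>c$ and, for large $j$,
$$\langle\zeta_j,\Lambda y_j\rangle<\varepsilon<\langle\zeta_j,\tilde y_j\rangle. \tag{3.6}$$
Then $\zeta_j\rightharpoonup0$, and for $\alpha=t_j/K$ we have
$$\alpha u^*+(1-\alpha)y_j^*-\tilde y_j^*=t_j\zeta_j. \tag{3.7}$$

*Step 3. The orbit.* We construct $x_n,v_n,w_n,\alpha_n$, with $x_0=u$ and $x_{n+1}^*=\alpha_nu^*+(1-\alpha_n)w_n^*$, so that Lemma 2.3 applies to
$$z_n^1=v_n,\quad \Delta_n^1=x_n^*-v_n^*,\qquad z_n^2=w_n,\quad \Delta_n^2=v_n^*-w_n^* .$$
Call round $n$, and its point $v_n$, *idle* if $v_n=x_n$. Call the other rounds *active*.

Rounds are added in finite blocks. Suppose that the rounds $n<n_0$ are defined, and call $x=x_{n_0}$ the current point. We maintain a vector $d$ and half-spaces of the form (2.4), namely $\Omega_n^2$ for every round and $\Omega_n^1$ for every active round, such that:

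- (i) $\Omega_n^2$ contains $\Lambda d$ and all $w_l$ with $n<l<n_0$;
- (ii) $\Omega_n^1$ contains $\Lambda d$, $q$, $x$, all $v_l$ with $n<l<n_0$, and all idle points;
- (iii) $\|d\|>\varepsilon$ and $\langle x^*,d\rangle-f(d)>c$.

Initially $n_0=0$ and $d=u$. To add a block, take $j$ larger than all indices used before, and write $y=y_j$, $\tilde y=\tilde y_j$, $\alpha=t_j/K$. If $j$ is large enough, the following hold.

- (a) The triangle $\mathcal T=\operatorname{conv}\{0,\Lambda d,\Lambda y\}$ lies in every old half-space, and $\tilde y$ lies in every old $\Omega_n^1$.
- (b) $\zeta_j<\varepsilon$ on the compact set $\mathcal K$ consisting of $\mathcal T$, $q$, $x$ and the old idle points.
- (c) Lemma 2.4 applies to $x,d,y$, we have $V(y)\le c+1$, and every point of the segment $[d,y]$ has norm at least $\varepsilon/4$.

Statements (a) and (b) follow from the weak convergence of $y_j,\tilde y_j,\zeta_j$ and from (3.6). The hypotheses of Lemma 2.4 follow from (iii), (3.3), $y_j\rightharpoonup0$, $\|y_j\|>\varepsilon$ and $\langle y_j^*,y_j\rangle>c$. For $e=(1-s)d+sy_j$, $0\le s\le1$, a norming functional of $d$ gives $\|e\|\ge(1-s)\|d\|-o(1)$. Also $\|e\|\ge s\|y_j\|-(1-s)\|d\|$. Hence $3\|e\|\ge\varepsilon-o(1)$, which completes (c).

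Take $z_1,\dots,z_m$ from Lemma 2.4. By (c), they lie in $\mathcal T$. By (b), (3.6) and (3.7), the functional $\alpha u^*+(1-\alpha)z^*-\tilde y^*$ is strictly larger at $\tilde y$ than its maximum on $\mathcal K$ when $z=y$. We take $z_m$ so close to $y$ that this also holds for $z=z_m$. This is possible because $z^*\to y^*$ uniformly on compact sets as $z\to y$.

Fix an integer $M\ge1/\alpha$. The block consists of

- $m$ idle rounds with $w=z_1,\dots,z_m$, followed by
- $M$ active rounds with $v=\beta_i'\tilde y$ and $w=\beta_iy$, for $i=1,\dots,M$.

The weight is $\alpha$ in rounds $m,\dots,m+M-1$ of the block, and $\alpha'$ in the others. It remains to choose $\beta_i$, $\beta_i'$, $\alpha'$ and the new vector $d'$.

A new half-space exists as soon as its functional is strictly larger at its own point than at $0$ and at the points listed in (i) or (ii). Thus (i)–(iii) for the enlarged orbit amount to finitely many strict inequalities. We add one more: $|\langle u^*,x'-y\rangle|<1/j$, where $x'$ is the new current point.

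Begin with $\beta_i=\beta_i'=1$, $\alpha'=0$ and $d'=y$. The new idle points are then $x,z_1,\dots,z_{m-1}$, and $x'=y$. By (a), (2.5), the choice of $z_m$ and $V(y)>c$, all the inequalities hold except for the following ones in the $i$th active round:

1. $\Delta^2$ is larger at $\beta_iy$ than at $\Lambda d'$;
2. $\Delta^2$ is larger at $\beta_iy$ than at $0$ and at $\beta_ly$, $l>i$;
3. $\Delta^1$ is larger at $\beta_i'\tilde y$ than at $\beta_l'\tilde y$, $l>i$.

We make four successive changes. Each is so small that the inequalities already obtained persist, which is possible by the norm-to-weak continuity of $\nabla f$ and $\nabla f^*$.

First, $\Delta^2=\tilde y^*-y^*$ is nonzero and vanishes at $y$, by (3.2). Move $d'$ slightly, so that $\langle\Delta^2,d'\rangle<0$. This gives 1.

Second, take $1>\beta_1>\dots>\beta_M$ close to $1$. Strict monotonicity gives $\langle\tilde y^*-(\beta_iy)^*,y\rangle>0$, and 2 follows.

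Third, take $1>\beta_1'>\dots>\beta_M'$ close to $1$. Since $\langle\Delta^1,\tilde y\rangle>0$, we obtain 3.

Fourth, take a small $\alpha'\in(0,\alpha)$. This completes the block.

*Step 4. Divergence.* The weights in each block are at most $t_j/K$ and have sum at least $1$. Lemma 2.3 supplies $A_1,A_2$ and $r_n\ge1$ such that $v_n=T_{1,r_n}x_n$, $w_n=T_{2,r_n}v_n$ and $A_10=A_20=0$. Hence $\{x_n\}$ is generated by (1.2), and (1.3) holds.

Along the current points at the ends of the blocks, $\langle u^*,x_n\rangle\to0$, while $V(x_n)>c$ by (iii). If $\{x_n\}$ converged weakly, we would have $\langle u^*,x_n\rangle\to0$ along the whole sequence. By (2.2) and (2.3),
$$V(x_{n+1})\le(1-\alpha_n)V(x_n)+\alpha_n\langle u^*,x_{n+1}\rangle .$$
Lemma 2.1 would then give $V(x_n)\to0$, a contradiction. □

We now answer the question in Remark 1.1.

**Theorem 3.2** *There is a reflexive Banach space on which every admissible function has a divergent orbit. In particular, this holds for $\frac1s\|\cdot\|^s$, for every $s>1$ and every equivalent smooth and strictly convex norm.*

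*Proof* Let $\Gamma$ be the initial ordinal of cardinality $\mathfrak c$. Let $\mathcal S$ be the set of sequences $(F_k)_{k\ge1}$ of pairwise disjoint subsets of $\Gamma$ with $|F_k|<k$. Then $|\mathcal S|=\mathfrak c$. Partition $\Gamma$ into sets of cardinality $\mathfrak c$ indexed by $\mathcal S$. If $\gamma$ lies in the part indexed by $(F_k)$ and exceeds every element of $\bigcup_kF_k$, put $P_k(\gamma)=F_k$ for all $k$. Otherwise put $P_k(\gamma)=\emptyset$. Countable subsets of $\Gamma$ are bounded, by König's theorem. Therefore:

(∗) For each $(F_k)\in\mathcal S$, infinitely many $\gamma$ exceed every element of $\bigcup_kF_k$ and satisfy $P_k(\gamma)=F_k$ for all $k$.

Call a finite set $F\subset\Gamma$ a *$k$-chain* if $\beta\in P_k(\gamma)$ whenever $\beta<\gamma$ belong to $F$. A $k$-chain has at most $k$ elements, and its subsets are $k$-chains. By (∗), there are $k$-chains of every size up to $k$ that avoid a given finite set. A two-point set is a $k$-chain for at most one $k$. Hence no infinite set has all its finite subsets among the chains.

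The indicator functions of chains thus form a bounded, pointwise compact subset of $c_0(\Gamma)$. Such a set is weakly compact. Lemma 2.2(2) gives a reflexive space $E$ and an operator $S:E\to c_0(\Gamma)$ such that $S(B_E)$ contains these indicators. Define $h_\gamma\in E^*$ by $\langle h_\gamma,x\rangle=(Sx)(\gamma)$. Then $\|h_\gamma\|\le\|S\|$, $h_{\gamma_j}\rightharpoonup0$ for distinct $\gamma_j$, and
$$\Big\|\sum_{\gamma\in F}h_\gamma\Big\|\ge|F|\quad\text{for every chain }F. \tag{3.8}$$

Let $f$ be admissible on $E$. Choose $R>0$, then $M$, then $L\ge R+1$, so that
$$f^*(b)\ge f^*(0)+1\ \ (\|b\|\ge R),\qquad f^*(b)\le M\ \ (\|b\|\le(R+1)\|S\|),$$
$$f^*(b)>M+\|b\|\ \ (\|b\|\ge L).$$
For $k\ge L$ put $t_k=L/k$. Call a $k$-chain $F$ *good* if
$$t_k|F|\ge R,\qquad f^*\Big(t_k\sum_{\gamma\in F}h_\gamma\Big)\le M+t_k|F| .$$
Every $k$-chain of size $\lceil R/t_k\rceil$ is good. By (3.8), no $k$-chain of size $k$ is good.

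Put $F_k=\emptyset$ for $k<L$. For $k\ge L$, choose recursively a good $k$-chain $F_k$ of largest size among those disjoint from the earlier sets. Let $a_k=t_k\sum_{\gamma\in F_k}h_\gamma$. Since the $F_k$ are disjoint and $t_k|F_k|\le L$, we have $a_k\rightharpoonup0$. By (3.8), $f^*(a_k)\ge f^*(0)+1$.

Take distinct $\gamma_1,\gamma_2,\dots$ as in (∗). For $k\ge L$, each $F_k\cup\{\gamma_j\}$ is a $k$-chain, and by maximality it is not good. Hence
$$f^*(a_k+t_kh_{\gamma_j})>M+t_k|F_k|+t_k\ge f^*(a_k)+t_k .$$
By convexity, $f^*(a_k+\tau h_{\gamma_j})-f^*(a_k)\ge\tau$ for all $\tau\ge t_k$. So (3.1) holds, and Theorem 3.1 applies. □

**Corollary 3.3** *Every infinite-dimensional reflexive space carries a regular function with a divergent orbit. On a Hilbert space its gradient can be taken Lipschitz. Thus total convexity on bounded sets in [1, Theorem 3.1] cannot be replaced by total convexity at each point.*

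*Proof* Give $E$ a regular norm. Choose unit vectors $a_k\rightharpoonup0$ in $E^*$ and vectors $v_k\rightharpoonup0$ in $E$ with $\langle a_l,v_k\rangle=10\delta_{kl}$. To obtain them, take a normalized basic sequence, extend its coefficient functionals, pass to a subsequence and subtract their weak limit. We may also assume that the gradients of $\|\cdot\|^2$ at $a_k$ converge weakly to some $z\in E$. On $E^*$ define
$$\psi_0(b)=\|b\|^2+5,\qquad \psi_k(b)=\langle b,v_k\rangle+(\|b-a_k\|^2+k^{-2})^{1/2}\quad(k\ge1),$$
$$\Psi(b)=\min_{s\in\mathbb R}\Big\{s+\sum_{k\ge0}(\psi_k(b)-s)_+^2\Big\}.$$
The functions $\psi_k$, $k\ge1$, are equi-Lipschitz, and $\limsup_k\psi_k(b)\le\psi_0(b)-3$. The minimizing $s$ is at least $\sup_k\psi_k(b)-\frac12$. So locally only finitely many terms matter, and $\Psi$ is convex and $C^1$. Moreover,
$$\sup_k\psi_k-\tfrac14\le\Psi\le\sup_k\psi_k,$$
and $\Psi=\psi_k-\frac14$ on a ball of fixed radius about $a_k$.

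The function $g=\Psi+\|\cdot\|^2$ is admissible, Fréchet differentiable and totally convex at each point. Hence $f=g^*$ is regular. We have $g(a_k)\ge10>5\ge g(0)$. For small $\tau>0$, and so by convexity for all $\tau>0$,
$$\liminf_k\big[g(a_k+2\tau a_j)-g(a_k)\big]\ge2\tau(1+\langle a_j,z\rangle).$$
Thus (3.1) holds with $h_j=2a_j$ and $j$ large. For a Hilbert norm $g$ is strongly convex, so $\nabla f$ is Lipschitz. □

The space in Theorem 3.2 cannot be separable. This follows from the argument of [1], with weak convergence in place of norm convergence. We give the details, since they are needed in Section 4.

**Theorem 3.4** *Let $f$ be regular with property (W). Let $A_1,\dots,A_N:C\to E^*$ be continuous and monotone with $\mathcal F\neq\emptyset$, and assume (1.3). Suppose that either $f^*$ has (W) or the $A_i$ are gradients of convex $C^1$ functions. Then (1.2) converges strongly to $P_{\mathcal F}^fu$. Every separable reflexive space carries a regular $f$ such that both $f$ and $f^*$ have (W).*

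*Proof* Put $p=P_{\mathcal F}^fu$, $s_n=D_f(p,x_n)$, $\delta_n=s_n-D_f(p,w_n)\ge0$ and $y_n^*=\alpha_nu^*+(1-\alpha_n)w_n^*$. By (2.2) and (2.3), all iterates and intermediate points are bounded, and
$$s_{n+1}\le(1-\alpha_n)(s_n-\delta_n)+\alpha_n\langle u^*-p^*,y_n-p\rangle .$$
Consider a subsequence along which $\liminf(s_{n+1}-s_n)\ge0$ and $y_n\rightharpoonup q$. Along it, $\delta_n\to0$. Fix $i$, and let $v_n$ and $z_n$ be the input and output of $T_{i,r_n}$. By (2.2),
$$D_f(z_n,v_n)\to0,\qquad \langle v_n^*-z_n^*,z_n-p\rangle\to0. \tag{3.9}$$
Also $D_f(w_n,y_n)\le\alpha_nD_f(w_n,u)\to0$. Finitely many applications of (W) give $z_n\rightharpoonup q$.

If $f^*$ has (W), then $v_n^*-z_n^*\rightharpoonup0$. For $y\in C$, monotonicity, (1.1) and (3.9) yield
$$\langle A_iy,y-z_n\rangle\ge r_n^{-1}\langle v_n^*-z_n^*,y-z_n\rangle\to0 .$$
So $q\in VI(C,A_i)$ by Minty's lemma. If instead $A_i=\nabla\varphi_i$, then
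$$\varphi_i(z_n)-\varphi_i(p)\le r_n^{-1}\langle v_n^*-z_n^*,z_n-p\rangle\to0,$$
and weak lower semicontinuity gives the same conclusion.

Thus $q\in\mathcal F$, and so $\langle u^*-p^*,q-p\rangle\le0$. Lemma 2.1 gives $s_n\to0$, whence $x_n\to p$. The last assertion follows from Lemma 2.2(4). □

## 4 Application

We now show that, for convex minimization, property (W) is exactly what is needed in two settings. The first concerns finite families on spaces of vector-valued functions.

**Theorem 4.1** *Let $Y$ be a reflexive space with a regular norm. Let $E=L^2(0,1;Y)$, $f=\frac12\|\cdot\|_E^2$ and $C=E$. The following are equivalent.*

1. *For every finite family of convex $C^1$ functions with a common minimizer, every anchor and all parameters satisfying (1.3), the scheme (1.2) for their gradients converges strongly to $P^f_{\mathcal F}u$.*
2. *$f$ has no divergent orbit.*
3. *The norm of $Y$ is WUR.*

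*Proof* We have $E^*=L^2(0,1;Y^*)$. The duality mappings of $E$ and $E^*$ act pointwise, through continuous mappings of linear growth. They are therefore continuous, and $f$ is regular. If the reflexive space $Y$ is WUR, then so is $E$ [20]. Hence 3 implies 1 by Theorem 3.4. Clearly 1 implies 2.

Suppose that 3 fails. There are unit vectors $y_k\rightharpoonup y$ and $z_k\rightharpoonup z\ne y$ in $Y$ with $\|y_k+z_k\|\to2$. Let $a_k$ be unit functionals norming $y_k+z_k$. We may assume that $a_k\rightharpoonup a$. If $\|a\|=1$, Šmulyan's criterion gives $a_k\to a$. Then $\langle a,y\rangle=\langle a,z\rangle=1$, contrary to strict convexity. So $\|a\|<1$.

Regard $a_k$ and $a$ as constant functions. Choose $h\in Y^*$ with $\langle h,y-z\rangle=2$. Put $h_j=\sigma_jh$, where $\sigma_j$ are the Rademacher functions. Then $h_j\rightharpoonup0$ in $E^*$. Let $v_{j,k}$ equal $y_k$ where $\sigma_j=1$ and $z_k$ elsewhere. As $k\to\infty$,
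$$f^*(a_k+\tau h_j)-f^*(a_k)\ge\langle a_k+\tau h_j,v_{j,k}\rangle-1\longrightarrow\tau .$$
By Theorem 3.1, statement 2 fails. □

The second setting concerns a sequence $\varphi_1,\varphi_2,\dots$ of convex $C^1$ functions on an arbitrary reflexive space $E$, whose set $\mathcal F$ of common minimizers is nonempty. Let $T_{i,r}$ be the resolvents of their gradients. For an increasing sequence $\{N_n\}$ of positive integers, consider
$$\begin{cases}x_0=u\in E,\\ w_n=T_{1,r_n}\circ\cdots\circ T_{N_n,r_n}x_n,\\ x_{n+1}=\nabla f^*\big(\alpha_nu^*+(1-\alpha_n)w_n^*\big).\end{cases} \tag{4.1}$$

**Theorem 4.2** *Let $f$ be regular, and fix any parameters satisfying (1.3). Then (4.1) converges strongly for all choices of $\{\varphi_i\}$, $\{N_n\}$ and $u$ if and only if $f$ has (W). In that case the limit is $P_{\mathcal F}^fu$.*

*Proof* For each fixed $i$, the output of $T_{i,r_n}$ is $i-1$ steps away from $w_n$. So the proof of Theorem 3.4 gives sufficiency.

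If (W) fails, there are $y_k\rightharpoonup p$ and $b_k\rightharpoonup q\ne p$ in $E$ with $D_f(b_k,y_k)\to0$. Normalize $f$ at $p$ and assume that $V(y_k)\to c$. By (2.1),
$$\langle y_k^*,b_k\rangle-f(b_k)\to c .$$
If $c=0$, regularity gives $y_k^*\to0$, so $f(q)=0$ and $q=0$. Hence $c>0$. Choose $u$ such that $V(u)>c$ and $\langle u^*-y_k^*,b_k\rangle\ge1$ for large $k$.

Suppose that $V(x_n)>c$, and that the finitely many functions defined so far are nonnegative and vanish on a weakly open set $\Omega\ni0$. Choose $k=k_n\ge n$ so large that Lemma 2.4 applies to $x=d=x_n$ and $y=y_k$, and that $z=y_k$ satisfies
$$z\in\Omega,\qquad \langle\alpha_nu^*+(1-\alpha_n)z^*,b_k\rangle-f(b_k)>c. \tag{4.2}$$
Take $z_1,\dots,z_m$ from Lemma 2.4, with $z_m$ satisfying (4.2) and $\|z_m-y_k\|<2^{-n}$. Put $\theta_i=\frac12\langle\Delta_i,z_i\rangle$, and append the functions
$$x\mapsto\frac{(\langle\Delta_i,x\rangle-\theta_i)_+^2}{2r_n\theta_i},\qquad i=m,m-1,\dots,1 .$$
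Let $N_n$ be the new total number of functions. The new resolvents move $x_n$ through $z_1,\dots,z_m$, and the old ones fix $z_m$. Thus $w_n=z_m$, and $V(x_{n+1})>c$ by (4.2). The new functions vanish on a weak neighborhood of $0$, so the construction continues.

We have $w_n\rightharpoonup0$ and $x_{n+1}^*-w_n^*\to0$. If $\{x_n\}$ converged strongly, then by regularity $\{w_n\}$ would have the same limit, which must be $0$. This contradicts $V(x_n)>c$. □

**Corollary 4.3** *For a reflexive space $Y$, the following are equivalent.*

1. *The unit ball of $Y$, with the weak topology, is uniform Eberlein.*
2. *Statement 1 of Theorem 4.1 holds for some equivalent regular norm on $Y$.*
3. *For some regular function on $Y$, the scheme (4.1) always converges strongly under (1.3).*

*Proof* By Lemma 2.2 and Theorems 4.1 and 4.2, it remains to derive a WUR norm from a regular $f$ with (W). Put $F(x)=f(x)+f(-x)-2f(0)$, and take the equivalent norm whose unit ball is $\{F\le1\}$. Let $y_n,z_n$ be unit vectors whose midpoints $m_n$ have norms tending to $1$. Since $F$ is Lipschitz on bounded sets,
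$$D_f(y_n,m_n)+D_f(z_n,m_n)\le F(y_n)+F(z_n)-2F(m_n)\to0 .$$
By (W), $y_n-z_n\rightharpoonup0$. □

**Remark 4.4** The divergence in Theorem 4.2 occurs for every prescribed choice of parameters satisfying (1.3). In the examples with two functions, the parameters are part of the construction: the weights $\alpha_n$ are not monotone, and $r_n\to\infty$. We do not know whether Theorem 3.2 remains true with $\alpha_n=1/(n+2)$ and $r_n=1$. Nor have we characterized the reflexive spaces that carry a function making (1.2) converge for all finite families. By Theorems 3.2 and 3.4, this class contains every separable reflexive space, but not every reflexive space.
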